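\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\co}{\operatorname{co}}

\title{Patience and Perfection in\\ Misspecified Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Bayesian agent who controls a Markov process with a possibly misspecified model and chooses her own experiments. Equilibrium analysis of such agents usually disciplines off-path beliefs by assuming trembles. We derive the trembles from optimal behavior. As the discount factor tends to one, the agent's steady states approach Berk-Nash equilibria whose beliefs are limits of best fits under vanishing, possibly correlated, trembles. The result holds in communicating problems with known support, for every true process if the model is a log-concave index model, and for almost every true process if the model is finite and the steady state is weakly identified. For index models we also describe long-run behavior without assuming that it converges, and we show that a small misspecification has a small long-run cost. Equal trembles can give the wrong prediction, and the result is false for general compact models. At any fixed discount factor, weakly identified steady states are optimal for fixed beliefs that may vary with the state.
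\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A growing literature describes agents with wrong models by requiring their beliefs to fit, as well as possible, the data that their own behavior generates (e.g., Jehiel, 2005; Spiegler, 2016; Esponda and Pouzo, 2016). This requirement says little about actions that are never taken, so applications often add trembles in the manner of Selten (1975). When the model is correct, trembles reveal the truth. When it is wrong, what they teach depends on their relative frequencies. It therefore matters whether an optimizing agent would generate such data, and in what proportions.

Esponda and Pouzo (2015), henceforth EP, bring this approach to Markov decision problems. They ask whether the long-run behavior of a Bayesian agent can be described by a decision problem with fixed beliefs. For a patient agent, their answer assumes exhaustive learning: in the steady state, she must think that no action could teach her anything. They show that the answer can otherwise be negative, because experimentation can have negative value. They also define a perfect equilibrium by imposing equal trembles on all actions. The published version (Esponda and Pouzo, 2021) gives a foundation for problems that are identified or subjectively static. Two questions remain. What describes the steady states in which the agent still has something to learn? And does an agent who chooses her own experiments reach anything like a perfect equilibrium?

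We answer both questions for problems in which every state can be reached and the agent knows which transitions are possible. Our main finding is that patience restores the equilibrium approach and sharpens it. As the discount factor tends to one, steady states approach what we call \emph{weakly perfect} Berk-Nash equilibria (Theorem \ref{thm:patient}). In such an equilibrium, behavior is optimal for a single model, and this model is a limit of best fits to data in which every action is taken in every state. Neither exhaustive learning nor identification off the path is assumed. The theorem covers finite models and \emph{index models}, a class that includes linear probability models, analogy classes, Bayesian networks and multinomial logit. Conversely, in an index model every strict weakly perfect equilibrium is reached after a suitable initial phase of negligible discounted length (Theorem \ref{thm:converse}).

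For index models we do not need behavior to converge. The frequencies generated by a patient Bayesian track a best response process with perfect beliefs (Theorem \ref{thm:path}). It follows that if her model is nearly correct, her long-run payoff is nearly optimal. For an arbitrary discount factor and an arbitrary compact model, we show that weakly identified steady states are optimal for fixed beliefs, provided that those beliefs may vary with the state (Theorem \ref{thm:fixed}).

The usual argument that patient agents learn evaluates losses under the prior. It says nothing here, because the agent may regard the true data as exponentially unlikely. Moreover, she may never try some actions, and the evidence from her experiments is eventually much smaller than the sampling noise on the path. The proof has three steps. First, a patient agent keeps repeating a routine that she understands well only if its expected regret under her current posterior is small. Second, her posterior never neglects a maximum likelihood model, even after a bounded amount of fictitious data is added about the actions she has ignored. So the routine must be nearly optimal for that model. Third, maximum likelihood is continuous in the data uniformly over sample proportions, however unequal. So that model is close to a best fit under trembles.

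Three examples show what the results do and do not allow. In EP's monopoly problem, a Bayesian with independent priors generically does not reach the mixed equilibrium computed there; a patient one finds the best constant price. In a project choice problem, equal trembles eliminate an outcome that occurs with probability bounded away from zero at every discount factor. Finally, when the model combines a simple theory with a more complex one, no amount of patience need produce perfection.

The closest antecedent is Fudenberg and Levine (1993), who show that patient experimentation turns self-confirming equilibrium into Nash equilibrium when priors are correctly specified; see also Fudenberg and He (2018, 2026). For a single agent with a correct model, see Easley and Kiefer (1988), Aghion, Bolton, Harris and Jullien (1991), and Kaji, Kandori and Yamamoto (2026). Under misspecification, Fudenberg, Romanyuk and Strack (2017) solve a two-model diffusion problem and show that patience can prevent convergence. Fudenberg, Lanzani and Strack (2021) and Jin (2026) refine Berk-Nash equilibrium in static problems using the behavior of the posterior along the path of play. Our refinement comes from experiments off the path. Esponda, Pouzo and Yamamoto (2021) describe action frequencies in static problems by a differential inclusion that allows every best-fitting belief. Section \ref{sec:path} follows their idea, but it applies to controlled Markov processes and allows only beliefs that survive trembles. Technical debts are noted where they arise.

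Sections \ref{sec:mdp} and \ref{sec:smdp} set up the problem and define equilibrium. Section \ref{sec:examples} contains the examples. Section \ref{sec:foundation} studies steady states, and Section \ref{sec:path} drops the assumption of convergence.

\section{Markov Decision Processes}\label{sec:mdp}

\begin{defn}
A \textbf{Markov Decision Process} (MDP) consists of a finite set of states $\St$, a finite nonempty set of actions $\Gamma(s)$ for each state, an initial distribution, a transition function $Q:\Z\to\Delta(\St)$, where $\Z=\{(s,x):x\in\Gamma(s)\}$, a payoff function $\pi:\Z\times\St\to\mathbb{R}$, and a discount factor $\delta\in[0,1)$.
\end{defn}

We call $z=(s,x)\in\Z$ a \emph{pair}. A transition $(z,s')$ is \emph{feasible} if $Q(s'\mid z)>0$. We assume \emph{full communication}: every state can be reached from every other by feasible transitions. Distances between distributions are in the $\ell^1$ norm, and distances between transition functions are maxima of these over pairs.

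The set of stationary distributions is
\[
\M=\Bigl\{m\in\Delta(\Z):\ \sum_{x}m(s',x)=\sum_{z}m(z)Q(s'\mid z)\ \text{ for all }s'\Bigr\}.
\]
Let $\M^+$ consist of its elements with full support. These are the stationary distributions of the completely mixed stationary strategies, and $m\in\M^+$ corresponds to the strategy $\sigma(x\mid s)\propto m(s,x)$.

\begin{defn}
A \textbf{routine} is the set $c\subseteq\Z$ of pairs used in a recurrent class of a pure stationary strategy. Its stationary distribution is denoted by $m_c\in\M$.
\end{defn}

There are finitely many routines, and they depend only on which transitions are feasible. Every $m\in\M$ is a convex combination of the $m_c$ with $c\subseteq\supp m$.\footnote{In each state visited under $m$, choose an action used by $m$. The resulting chain has a recurrent class $c$. Subtract the largest possible multiple of $m_c$ and repeat.}

\section{Subjective Markov Decision Processes}\label{sec:smdp}

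\subsection{Setup}

The agent does not know $Q$. Her \emph{model} is a family $(Q_\theta)_{\theta\in\Theta}$ of transition functions, where $\Theta\subseteq\mathbb{R}^d$ is compact and $\theta\mapsto Q_\theta$ is continuous. It need not contain $Q$. We assume throughout that she knows which transitions are feasible, so that every $Q_\theta$ has the same support as $Q$. Her prior $\mu_0$ has full support and does not vary with $\delta$.

Write $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$, and let $B(z,s',\mu)$ be the Bayesian update of $\mu$ after the transition $(z,s')$. The agent's value function solves
\begin{equation}\label{eq:bellman}
W(s,\mu)=\max_{x\in\Gamma(s)}\sum_{s'}\bar Q_\mu(s'\mid s,x)\bigl\{\pi(s,x,s')+\delta W(s',B(s,x,s',\mu))\bigr\}.
\end{equation}
It is weakly continuous in $\mu$ (EP, Lemma 4). A policy is \emph{optimal} if it always chooses a maximizer in (\ref{eq:bellman}) at the current state and posterior $\mu_t$. Let $m_t\in\Delta(\Z)$ be the frequency of pairs in periods $0,\dots,t-1$. Probabilities of histories are computed under the true $Q$ unless stated otherwise.

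The set of \emph{best fits} given $m$ is
\[
\Theta_Q(m)=\arg\min_{\theta\in\Theta}\sum_z m(z)\sum_{s'}Q(s'\mid z)\ln\frac{Q(s'\mid z)}{Q_\theta(s'\mid z)}.
\]
Following EP, we say that $m$ is \emph{weakly identified} if all $\theta\in\Theta_Q(m)$ have the same $Q_\theta(\cdot\mid z)$ for each $z\in\supp m$. This places no restriction on predictions off the path.

\begin{defn}\label{def:index}
The agent has an \textbf{index model} if
\begin{itemize}
\item $\Theta$ is a polytope with nonempty interior, and $\mu_0$ has a density that is bounded above and away from zero;
\item $\ln Q_\theta(s'\mid z)$ is concave in $\theta$ for every feasible transition;
\item for every $z$ there is a linear map $A_z$ such that $Q_\theta(\cdot\mid z)=Q_{\theta'}(\cdot\mid z)$ if and only if $A_z\theta=A_z\theta'$.
\end{itemize}
\end{defn}

The last two conditions hold whenever each feasible transition probability is a product of positive affine functions of $\theta$ and logit probabilities with affine indices.\footnote{Each factor is log-concave. Let $A_z$ collect the linear parts of the affine factors and of the differences between logit indices. If $Q_\theta(\cdot\mid z)=Q_{\theta'}(\cdot\mid z)$, then each probability is constant between $\theta$ and $\theta'$, because the probabilities are log-concave and sum to one. The logarithm of each factor is then affine on this segment, which forces $A_z\theta=A_z\theta'$.} Parameters may be shared across pairs in any way. Thus the agent may pool different situations, omit variables, or factorize the next state according to a wrong causal graph.

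\subsection{Equilibrium}

Let $m_{c,\theta}$ be the stationary distribution of routine $c$ under $Q_\theta$. The average payoff of $c$ according to $\theta$ is
\[
g_\theta(c)=\sum_{z,s'}m_{c,\theta}(z)Q_\theta(s'\mid z)\pi(z,s'),
\]
which is continuous in $\theta$. Let $g^*_\theta=\max_c g_\theta(c)$. A routine that attains this maximum is \emph{optimal for} $\theta$.

\begin{defn}
A parameter $\theta$ is \textbf{tested} at $m\in\M$ if there are $m^k\in\M^+$ and $\theta^k\in\Theta_Q(m^k)$ such that $(m^k,\theta^k)\to(m,\theta)$.
\end{defn}

\begin{defn}
A distribution $m\in\M$ is a \textbf{weakly perfect Berk-Nash equilibrium} if, for some $\theta$ tested at $m$, it is a convex combination of distributions $m_c$ of routines that are optimal for $\theta$. It is \textbf{strict} if only one routine is optimal for that $\theta$.
\end{defn}

\begin{rem}
This notion differs from EP's perfect equilibrium in three ways. The objective is the average payoff, as befits $\delta\to1$. Optimality is required only for the limiting belief, as in Kreps and Wilson (1982). And the trembles are unrestricted. In particular, $m^k\to m$ allows one tremble to be followed by a deliberate sequence of unusual actions in states off the path.
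\end{rem}

Define
\[
F(m)=\{m_c:\ c\text{ is optimal for some }\theta\text{ tested at }m\}.
\]
The set of parameters tested at $m$ is a nonempty subset of $\Theta_Q(m)$, and it has a closed graph. Hence $F$ also has nonempty values and a closed graph.

\begin{lem}\label{lem:exist}
In an index model, every $m$ is weakly identified. The weakly perfect equilibria are the solutions of $m\in\co F(m)$, and at least one exists.
\end{lem}
\begin{proof}See the Appendix.\end{proof}

\section{Examples}\label{sec:examples}

In each example $\St=\{0,1\}$, and the state records whether the last period was a success.

\subsection{Monopolist with unknown dynamic demand}

This example is from EP (Section 4.1). A monopolist charges $x\in\{L,H\}$, where $0<L<H$, and earns $xs'$. The true probability of a sale is $q_{sx}\in(0,1)$. She believes that it is $\theta_x$, whatever the state. We take $\Theta=[\gamma,1-\gamma]^2$, with every $q_{sx}$ in $(\gamma,1-\gamma)$, and a prior as in Definition \ref{def:index} under which $\theta_L$ and $\theta_H$ are independent.

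EP consider strategies that ignore the state. For a range of parameters, the unique perfect equilibrium among these strategies is strictly mixed. Let
\[
p_x=\frac{q_{0x}}{1-q_{1x}+q_{0x}}
\]
be the true long-run frequency of sales under the constant price $x$.

\begin{prop}\label{prop:monopoly}
Suppose $Lp_L\neq Hp_H$. For every $\delta$ and every optimal policy, the price is eventually constant almost surely. As $\delta\to1$, the probability that this price maximizes $xp_x$ tends to one.
\end{prop}
\begin{proof}See the Appendix.\end{proof}

The reason is that the monopolist never changes her price after a sale. Her experiments come in runs, and the runs reproduce the dynamics of a constant price. She thus accounts for an effect that her model denies. The limit is weakly perfect: $(p_L,p_H)$ is the best fit for every proper mixture of the two constant-price distributions, so it is tested at both.

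\subsection{A misleading pilot project}

An agent can stay out, run a pilot, or launch a project. Staying out pays $0$ and leads to state $0$. The pilot pays $2s'-1-0.1$, and the launch pays $2(2s'-1)$. She believes that both succeed with the same probability $\theta\in[0.1,0.9]$. Her prior is as in Definition \ref{def:index} and has mean below $0.45$. In truth, the pilot succeeds with probability $0.4$ and the launch with probability $0.8$.

The pilot is not optimal for any fixed belief. Under equal trembles it is therefore used no more often than the launch, and the best fit is at least $0.6$. So launching is the only perfect equilibrium in the sense of EP.

A Bayesian regards the two risky actions as equally informative, so she strictly prefers the pilot to the launch whenever her posterior mean is below $0.45$. With positive probability, an infinite sequence of pilot outcomes keeps the mean below $0.45$ forever. This event does not depend on $\delta$, and on it she never launches. She also runs only finitely many pilots, since otherwise her belief would converge to $0.4$, where staying out is uniquely optimal. Hence she ends up staying out with probability bounded away from zero, uniformly in $\delta$. This outcome is weakly perfect, with trembles concentrated on the pilot. A valid refinement must therefore allow unequal trembles.

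\subsection{A simple theory and a complex one}\label{sec:occam}

There are two actions, $a$ and $b$, with success probabilities $\alpha$ and $\beta$. The payoff is $s'$. The agent's model is
\[
\Theta=\{\theta_0\}\cup\bigl([\tfrac12,\tfrac23]\times\{\tfrac34\}\bigr),\qquad\theta_0=(\tfrac12,\tfrac14).
\]
Her prior puts mass $1-\lambda$ on $\theta_0$, and spreads mass $\lambda$ over the segment with density proportional to $(\alpha-\frac12)^6$. The true probabilities satisfy $\alpha^*<\frac12<\beta^*$. The best fit for every $m\in\M^+$ is $(\frac12,\frac34)$, so the only weakly perfect equilibrium is to play $b$.

\begin{prop}\label{prop:occam}
If $\lambda>0$ is small enough, there is $p>0$ such that, for every $\delta$ and every optimal policy, the agent plays $a$ in all periods with probability at least $p$.
\end{prop}
\begin{proof}See the Appendix.\end{proof}

The agent expects that, if $b$ is good, the outcomes of $a$ will eventually tell her so. They never do. The limit is weakly identified, and the failure occurs for an open set of true processes. Some restriction on the model and prior is therefore needed for Theorem \ref{thm:patient} below.

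\section{Equilibrium foundation}\label{sec:foundation}

By a steady state we mean a limit of the frequencies $m_t$. Strategies and beliefs need not converge. We begin with an arbitrary discount factor and an arbitrary model.

\begin{thm}\label{thm:fixed}
Fix $\delta$ and an optimal policy. Almost surely, if $m_t$ converges to a weakly identified $m$, then $m\in\M$ and there are beliefs $\mu^s\in\Delta(\Theta_Q(m))$, one for each state, such that every pair in $\supp m$ is optimal in the discounted MDP with transition function $(s,x)\mapsto\bar Q_{\mu^s}(\cdot\mid s,x)$.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

The negative value of experimentation arises because reaching an unfamiliar state would change the agent's belief. Theorem \ref{thm:fixed} accounts for this by assigning to each state the best-fitting belief under which it is least attractive. The construction is related to rectangularity in robust dynamic programming (Iyengar, 2005).

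Our main result shows that, for a patient agent, a single belief suffices and that this belief survives trembles.

\begin{thm}\label{thm:patient}
Suppose that either
\begin{itemize}
\item[(a)] the agent has an index model; or
\item[(b)] $\Theta$ is finite, and $Q$ lies outside a certain closed null subset of the transition functions with the given support. This subset depends only on $(Q_\theta)_{\theta\in\Theta}$.
\end{itemize}
For every $\varepsilon>0$ there is $\bar\delta<1$ such that, for all $\delta\geq\bar\delta$ and all optimal policies, the following holds with probability at least $1-\varepsilon$: if $m_t$ converges to a weakly identified limit, then the limit is within $\varepsilon$ of a weakly perfect Berk-Nash equilibrium.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

In case (a), weak identification is automatic by Lemma \ref{lem:exist}, so the theorem covers all steady states, pure or mixed. The exceptional probability cannot be removed. Even with a correct model, a long run of bad luck can make the agent abandon the best action.

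The theorem does not say that the agent tries everything. If she ignores a pair, it is because her behavior is nearly optimal whatever further data on that pair might show. We may then supply those data for her without upsetting her choice.

The proof uses optimality only from some finite date on. Within this wider class of policies, no strict equilibrium can be excluded.

\begin{thm}\label{thm:converse}
Let $m_c$ be a strict weakly perfect equilibrium of an index model. There is a completely mixed strategy $\sigma$ with the following property. Suppose that the agent follows $\sigma$ until the first date after $(1-\delta)^{-1/2}$ at which she is in a state of $c$, and acts optimally from then on. Then the probability that she follows $c$ forever after tends to one as $\delta\to1$.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

\section{Behavior that need not converge}\label{sec:path}

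Misspecified learning can cycle forever, and then results about steady states are silent. For index models we can describe behavior on almost all of the probability space. For $v\in\Delta(\Z)$, let
\[
F^\varepsilon(v)=\co\bigcup\{F(m):\ m\in\M,\ \|m-v\|\leq\varepsilon\}.
\]

\begin{thm}\label{thm:path}
Suppose that the agent has an index model. For every $\varepsilon>0$ there is $\bar\delta<1$ such that, for all $\delta\geq\bar\delta$ and all optimal policies, the following holds with probability at least $1-\varepsilon$: there is a sequence $(b_t)$ in $\M$ such that
\[
b_t\in F^\varepsilon(m_t)\quad\text{and}\quad\Bigl\|m_t-\frac1t\sum_{\tau<t}b_\tau\Bigr\|\leq\varepsilon\qquad\text{for all }t\geq(1-\delta)^{-3}.
\]
\end{thm}
\begin{proof}See the Appendix.\end{proof}

The frequencies are thus close to those of an agent who repeatedly fits her model to her past behavior, perturbed by trembles, and solves the resulting MDP. The correspondence $F$ involves neither the prior nor the value function in (\ref{eq:bellman}).

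Let $\mathcal{A}$ be the set of points that lie on a solution $y:\mathbb{R}\to\M$ of
\begin{equation}\label{eq:di}
\dot y\in\co F(y)-y.
\end{equation}
By Lemma \ref{lem:exist}, the rest points of (\ref{eq:di}) are the weakly perfect equilibria.

\begin{cor}\label{cor:attractor}
Fix an index model and $\varepsilon>0$. For all $\delta$ close enough to one and all optimal policies, every limit point of $(m_t)$ is within $\varepsilon$ of $\mathcal{A}$ with probability at least $1-\varepsilon$.
\end{cor}

In particular, if one equilibrium attracts all solutions of (\ref{eq:di}) uniformly, then a patient agent ends up near it with high probability.

\begin{cor}\label{cor:robust}
Fix an index model and $\varepsilon>0$. There is $r>0$ with the following property. If $Q$ is within $r$ of some $Q_\theta$, then for all $\delta$ close enough to one and all optimal policies, with probability at least $1-\varepsilon$,
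\[
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\pi(s_\tau,x_\tau,s_{\tau+1})\geq g^*_Q-\varepsilon,
\]
where $g^*_Q$ is the highest average payoff available to an agent who knows $Q$.
\end{cor}
\begin{proof}[Proof of Corollaries \ref{cor:attractor} and \ref{cor:robust}]See the Appendix.\end{proof}

For a correct index model, Corollary \ref{cor:robust} applies at every true parameter value, and not only at almost every one. It also shows that the conclusion survives small errors in the model. This is not automatic: Frick, Iijima and Ishii (2023) give learning environments in which an arbitrarily small misspecification has large effects.

\section{Conclusion}

A patient Bayesian with a misspecified model supplies her own trembles. For index models, and generically for finite models, her weakly identified steady states are close to Berk-Nash equilibria whose beliefs have been tested against every action in every state. For index models, the same beliefs describe her behavior when it does not settle down. The trembles she supplies need not be equal or independent of the state, and assuming that they are can change the prediction.

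The results have limits. They require full communication and a known support, so they exclude irreversible decisions. They concern long-run frequencies, not discounted payoffs. And they do not say which weakly perfect equilibrium is selected by an agent who optimizes from the first period. The examples show that this depends on which experiments she finds cheapest.

\section*{References}
\addcontentsline{toc}{section}{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aghion, P., P. Bolton, C. Harris and B. Jullien (1991). Optimal learning by experimentation. \emph{Review of Economic Studies} 58.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics} 37.

Berry, D. A. and B. Fristedt (1985). \emph{Bandit Problems}. Chapman and Hall.

Blume, L. E. and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. \emph{Econometrica} 62.

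Easley, D. and N. M. Kiefer (1988). Controlling a stochastic process with unknown parameters. \emph{Econometrica} 56.

Esponda, I. and D. Pouzo (2015). Equilibrium in misspecified Markov decision processes. arXiv:1502.06901, revised 2016.

Esponda, I. and D. Pouzo (2016). Berk-Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica} 84.

Esponda, I. and D. Pouzo (2021). Equilibrium in misspecified Markov decision processes. \emph{Theoretical Economics} 16.

Esponda, I., D. Pouzo and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory} 195.

Freidlin, M. I. and A. D. Wentzell (1984). \emph{Random Perturbations of Dynamical Systems}. Springer.

Frick, M., R. Iijima and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. \emph{Review of Economic Studies} 90.

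Fudenberg, D. and K. He (2018). Learning and type compatibility in signaling games. \emph{Econometrica} 86.

Fudenberg, D. and K. He (2026). Patient learning in endogenous environments. arXiv:2611.37896.

Fudenberg, D., G. Lanzani and P. Strack (2021). Limit points of endogenous misspecified learning. \emph{Econometrica} 89.

Fudenberg, D. and D. K. Levine (1993). Steady state learning and Nash equilibrium. \emph{Econometrica} 61.

Fudenberg, D., G. Romanyuk and P. Strack (2017). Active learning with a misspecified prior. \emph{Theoretical Economics} 12.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B} 41.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49.

Iyengar, G. N. (2005). Robust dynamic programming. \emph{Mathematics of Operations Research} 30.

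Jehiel, P. (2005). Analogy-based expectation equilibrium. \emph{Journal of Economic Theory} 123.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Kaji, T., M. Kandori and Y. Yamamoto (2026). Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.

Kreps, D. M. and R. Wilson (1982). Sequential equilibria. \emph{Econometrica} 50.

Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4.

Spiegler, R. (2016). Bayesian networks and boundedly rational expectations. \emph{Quarterly Journal of Economics} 131.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications} 112.
\par\endgroup

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\emph{Notation.} Rescale payoffs so that $|\pi|\leq1$, and let $\Lambda=1/(1-\delta)$. By compactness, there is $\underline q>0$ such that every feasible transition has probability at least $\underline q$ under $Q$ and under every $Q_\theta$. The letter $C$ denotes constants that do not depend on $\delta$, the policy, the history or the block length introduced below.

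A \emph{data set} $P$ assigns a nonnegative real weight to each feasible transition. Its likelihood is $\Lk_P(\theta)=\prod Q_\theta(s'\mid z)^{P(z,s')}$, and its posterior is $\mu_P(d\theta)\propto\Lk_P(\theta)\mu_0(d\theta)$. The posterior $\mu_t$ corresponds to the transition counts at date $t$. We write $m\otimes Q$ for the data set $m(z)Q(s'\mid z)$; its likelihood is maximized exactly on $\Theta_Q(m)$. The \emph{regret} of a routine is
\[
R(c,\mu)=\int\bigl(g^*_\theta-g_\theta(c)\bigr)\mu(d\theta).
\]

The proofs rely on six claims. The first is the only place where we use the fact that patience makes learning cheap.

\begin{claim}\label{cl:patience}
There is $\rho(\delta)\geq0$, with $\rho(\delta)\to0$ as $\delta\to1$, such that $(1-\delta)W(s,\mu)\geq\int g^*_\theta\,\mu(d\theta)-\rho(\delta)$ for all $s$ and $\mu$.
\end{claim}

\begin{proof}
Consider the following plan. Randomize uniformly for $n$ periods, and let $Q_{\hat\theta}$ be a member of the model closest to the empirical transition frequencies. Keep randomizing until a state of a routine optimal for $\hat\theta$ is reached, and then follow that routine.

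Suppose the data are generated by $Q_\theta$. By full communication and the bound $\underline q$, three facts hold uniformly in $\theta$ and the initial state. First, $Q_{\hat\theta}\to Q_\theta$ in probability as $n\to\infty$. Second, the expected time to reach the routine is bounded. Third, the normalized discounted payoff from following $c$ tends to $g_\theta(c)$ as $\delta\to1$. Since $g_\theta(c)$ is a uniformly continuous function of $Q_\theta$, for every $\varepsilon>0$ we can choose $n$ and then $\bar\delta$ so that the plan has normalized payoff at least $g^*_\theta-\varepsilon$ for all $\theta$ and all $\delta\geq\bar\delta$. Now integrate with respect to $\mu$.
\end{proof}

In an index model, let $\bar\theta$ be the midpoint of $\theta$ and $\theta'$, and define
\[
J_{\theta,\theta'}(z,s')=\ln\frac{Q_{\bar\theta}(s'\mid z)}{\sqrt{Q_\theta(s'\mid z)Q_{\theta'}(s'\mid z)}}
\]
for feasible transitions. Then
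\begin{equation}\label{eq:J}
J_{\theta,\theta'}(z,s')\geq0\quad\text{and}\quad\max_{s'}J_{\theta,\theta'}(z,s')\geq\tfrac18\|Q_\theta(\cdot\mid z)-Q_{\theta'}(\cdot\mid z)\|^2.
\end{equation}
The first inequality is log-concavity. The second holds because $Q_{\bar\theta}(\cdot\mid z)$ sums to one, while $\sum\sqrt{pq}\leq(1-\|p-q\|^2/4)^{1/2}\leq e^{-\|p-q\|^2/8}$ for any distributions $p$ and $q$.

\begin{claim}\label{cl:concave}
In an index model, let $\hat\theta$ maximize $\Lk_P$.

(i) For $r\in(0,1]$, $\mu_P\bigl(\hat\theta+r(\Theta-\hat\theta)\bigr)\geq r^d/C$.

(ii) If $P(z,s')\geq n$ for all feasible transitions out of $z$, then for every $r>0$,
\[
\mu_P\bigl\{\theta:\|Q_\theta(\cdot\mid z)-Q_{\hat\theta}(\cdot\mid z)\|\geq r\bigr\}\leq Ce^{-nr^2/8}.
\]
\end{claim}

\begin{proof}
(i) The map $\theta\mapsto\hat\theta+r(\theta-\hat\theta)$ has Jacobian $r^d$ and, by log-concavity, does not lower the likelihood. Change variables and use the bounds on the prior density.

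(ii) For $\theta$ in the displayed set, (\ref{eq:J}) gives
\[
\Lk_P\bigl((\theta+\hat\theta)/2\bigr)\geq e^{nr^2/8}\sqrt{\Lk_P(\theta)\Lk_P(\hat\theta)}\geq e^{nr^2/8}\Lk_P(\theta).
\]
Hence the integral of $\Lk_P$ over that set is at most $2^de^{-nr^2/8}$ times its integral over $\Theta$.
\end{proof}

The next claim says that noise in a large sample cannot overwhelm the evidence in a small one. It is a nonlinear relative of the fact that weighted least squares is bounded uniformly in the weights, and the proof adapts an idea of Stewart (1989).

\begin{claim}\label{cl:stable}
In an index model, let $\theta^k\to\theta$ and $\theta'^k\to\theta'$ maximize the likelihoods of data sets $P^k$ and $P'^k$, respectively. Let $D=\{z:Q_\theta(\cdot\mid z)\neq Q_{\theta'}(\cdot\mid z)\}$. Suppose that for each $z\in D$ there are numbers $N^k(z)>0$ such that $P^k(z,\cdot)/N^k(z)$ and $P'^k(z,\cdot)/N^k(z)$ have a common limit $q(\cdot\mid z)$, positive on feasible transitions. Then $D$ is empty.
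\end{claim}

\begin{proof}
Let $v=(\theta'-\theta)/2$. Near $\theta$, the polytope $\Theta$ coincides with a cone with vertex $\theta$, so $\theta+2(\theta^k-\theta)\in\Theta$ for large $k$. The midpoint of this point and $\theta'$ is $\theta^k+v$, which therefore belongs to $\Theta$. Likewise $\theta'^k-v\in\Theta$. By maximality,
\[
\sum_z\Bigl[\sum_{s'}P^k(z,s')\ln\frac{Q_{\theta^k+v}(s'\mid z)}{Q_{\theta^k}(s'\mid z)}+\sum_{s'}P'^k(z,s')\ln\frac{Q_{\theta'^k-v}(s'\mid z)}{Q_{\theta'^k}(s'\mid z)}\Bigr]\leq0.
\]
If $z\notin D$, then $A_zv=0$ and the bracket is exactly zero. If $z\in D$, the bracket divided by $N^k(z)$ converges to $2\sum_{s'}q(s'\mid z)J_{\theta,\theta'}(z,s')$, which is positive by (\ref{eq:J}). So if $D$ were nonempty, the sum would be positive for large $k$.
\end{proof}

Given a sequence $\gamma_n\to0$, call a history \emph{typical} if, whenever a pair $z$ has been used $n$ times, the empirical distribution of its first $n$ successors is within $\gamma_n$ of $Q(\cdot\mid z)$. We can draw the successors of each pair in advance, as an i.i.d.\ sequence. By Hoeffding's inequality and a union bound, $(\gamma_n)$ can therefore be chosen so that the history is typical with probability as close to one as desired, simultaneously for all policies.

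\begin{claim}\label{cl:tested}
Assume (a) or (b) of Theorem \ref{thm:patient}, and fix $(\gamma_n)$. For every $\varepsilon>0$ there are $\eta>0$ and $t_0$ with the following property. For every typical history and every $t\geq t_0$, there are $m\in\M$ with $\|m-m_t\|\leq\varepsilon$, and $\theta$ tested at $m$, such that every routine with $R(c,\mu_t)\leq\eta$ is optimal for $\theta$.
\end{claim}

\begin{proof}
Otherwise there are $\eta_k\to0$, $t_k\to\infty$ and typical histories for which the conclusion fails. Let $P^k$ be their transition counts at $t_k$. Pass to a subsequence along which $m_{t_k}\to m$, the set $\mathcal{C}$ of routines with regret at most $\eta_k$ is constant, and the number of uses of each pair either stays bounded or diverges. Let $I$ be the set of pairs for which it diverges. It suffices to show that $m\in\M$ and that all routines in $\mathcal{C}$ are optimal for one parameter tested at $m$.

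\emph{Step 1: Completing the data.} The history is a walk on $\St$ whose edges are transitions. Decompose it into simple loops and one simple path. Delete the path and every loop that uses a pair outside $I$. This removes a bounded number of transitions. What remains uses only pairs in $I$ and has equal inflow and outflow at each state. Fix $w\in\M^+$, add $w\otimes Q$, and call the result $\tilde P^k$.

Then $\tilde P^k-P^k$ is bounded, and $\tilde P^k$ is proportional to $n^k\otimes Q^k$, where $n^k$ is a full-support stationary distribution for a transition function $Q^k$ with the same support as $Q$. Also $n^k\to m$. We have $Q^k\to Q$, by typicality for pairs in $I$ and by construction for the others. In particular $m\in\M$. Let $\theta^k$ maximize the likelihood of $\tilde P^k$, and assume $\theta^k\to\theta$.

\emph{Step 2: The routines in $\mathcal{C}$ are optimal for $\theta$.} Let $U$ be a neighborhood of $\theta$. Then $\liminf_k\mu_{\tilde P^k}(U)>0$. In case (a) this follows from Claim \ref{cl:concave}(i). In case (b), the posterior probability of a likelihood maximizer is at least its prior probability. Since $\tilde P^k-P^k$ is bounded and probabilities are at least $\underline q$, the ratio of the two likelihoods is bounded above and away from zero. Hence $\liminf_k\mu_{P^k}(U)>0$ as well. For $c\in\mathcal{C}$, the integrand defining $R(c,\mu_{P^k})$ is continuous and nonnegative, and the integral tends to zero. So the integrand vanishes at $\theta$.

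\emph{Step 3, case (a).} Let $\sigma^k(x\mid s)\propto n^k(s,x)$, and let $m^k\in\M^+$ be the stationary distribution of $\sigma^k$ under $Q$. The irreducible chains on $\St$ induced by $\sigma^k$ under $Q^k$ and under $Q$ have the same positive entries, and the ratios of these entries tend to one. By the Markov chain tree formula (Freidlin and Wentzell, 1984, Chapter 6), stationary probabilities are proportional to sums of products of $|\St|-1$ entries. Therefore $n^k(z)/m^k(z)\to1$ for every $z$, and $m^k\to m$. Choose $\theta'^k\in\Theta_Q(m^k)$ and assume $\theta'^k\to\theta'$. Then $\theta'$ is tested at $m$. Claim \ref{cl:stable}, applied to $n^k\otimes Q^k$ and $m^k\otimes Q$ with $N^k=m^k$, gives $Q_{\theta'}=Q_\theta$. Thus the routines in $\mathcal{C}$ are optimal for $\theta'$.

\emph{Step 3, case (b).} For each transition function $Q'$ with the given support, let $G(Q')$ be the set of $(m',\theta')$ such that $\theta'$ is tested at $m'$ when the truth is $Q'$. Since $\Theta$ is finite, stationarity and best fit are defined by finitely many polynomial equations and inequalities in $(Q',m')$. So $G$ is a semialgebraic correspondence with compact values. Such a correspondence is continuous outside a closed set of lower dimension (Blume and Zame, 1994). Take this to be the exceptional set in (b). As $(n^k,\theta^k)\in G(Q^k)$ and $Q^k\to Q$, we obtain $(m,\theta)\in G(Q)$.
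\end{proof}

Divide time into consecutive \emph{blocks} of length $\ell$. Let $f_j\in\Delta(\Z)$ be the frequency of pairs in block $j$. A routine is \emph{contained} in the block if it is a subset of $\supp f_j$. Let $d_j$ be the distance from $f_j$ to the convex hull of the $m_c$ over routines contained in the block, with $d_j=2$ if there are none. The agent's uncertainty about a pair is measured by
\[
u(z,\mu)=\int\|Q_\theta(\cdot\mid z)-\bar Q_\mu(\cdot\mid z)\|\,\mu(d\theta).
\]

\begin{claim}\label{cl:blocks}
(i) Under any policy, the expectation of $d_j$ given the history before block $j$ is at most $C/\sqrt\ell$.

(ii) Suppose that the agent acts optimally in a block that starts with belief $\mu$, and that $u(z,\mu_\tau)\leq\bar u$ for all pairs $z$ and dates $\tau$ in the block. Then, for every pair $z=(s,x)$ used in the block,
\[
\int\Bigl|W(s,\mu)-\sum_{s'}Q_\theta(s'\mid z)\{\pi(z,s')+\delta W(s',\mu)\}\Bigr|\,\mu(d\theta)\leq C\ell\Lambda\bar u.
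\]
\end{claim}

\begin{proof}
(i) Let $e(v)(s')=\sum_zv(z)Q(s'\mid z)-\sum_xv(s',x)$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Apply it to the cone $\{v\geq0:e(v)=0,\ \supp v\subseteq\supp f_j\}$. There are finitely many such cones, so some $v$ in the cone satisfies $\|f_j-v\|\leq C\|e(f_j)\|$. If $v\neq0$, normalizing it gives $d_j\leq2\|f_j-v\|$; if $v=0$, this inequality is trivial. Finally, $\ell e(f_j)$ is a sum of $\ell$ bounded martingale differences and a boundary term of norm at most $2$. Its conditional expected norm is at most $C\sqrt\ell$.

(ii) For a pair $z$ and date $\tau$ in the block and a feasible $s'$, Bayes' rule gives $\|B(z,s',\mu_\tau)-\mu_\tau\|\leq\bar u/\underline q$ in total variation norm. So every belief that enters (\ref{eq:bellman}) for an action chosen in the block is within $\ell\bar u/\underline q$ of $\mu$. The function $W(s,\cdot)$ is a supremum of integrals of functions bounded by $\Lambda$, so it is $\Lambda$-Lipschitz in this norm. Write (\ref{eq:bellman}) at a date when $z$ is chosen and replace every belief by $\mu$. The error is at most $3\ell\Lambda\bar u/\underline q$. Replacing $\bar Q_\mu$ by $Q_\theta$ adds an error whose absolute value has mean at most $\Lambda\bar u$.
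\end{proof}

\begin{claim}\label{cl:steady}
Suppose that the agent acts optimally from some finite date on. Almost surely, if $m_t$ converges to a weakly identified $m$, then $m\in\co\{m_c:c\in\mathcal{C}\}$, where $\mathcal{C}$ is the set of routines $c\subseteq\supp m$ with the following property: for some limit point $\mu^c\in\Delta(\Theta_Q(m))$ of $(\mu_t)$,
\begin{equation}\label{eq:stay}
W(s,\mu^c)=\sum_{s'}Q_\theta(s'\mid z)\{\pi(z,s')+\delta W(s',\mu^c)\}
\end{equation}
for all $z=(s,x)\in c$ and all $\theta\in\Theta_Q(m)$.
\end{claim}

\begin{proof}
By the law of large numbers, the transition frequencies converge to $m\otimes Q$. The average log-likelihood then converges uniformly to $\ln\Lk_{m\otimes Q}$. Since the prior has full support, every limit point of $(\mu_t)$ is supported on $\Theta_Q(m)$, as in Berk (1966) and EP (Lemma 5). By weak identification, $u(z,\mu_t)\to0$ for each $z\in\supp m$.

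Fix $\ell$. The blocks that use only pairs in $\supp m$ have density one. A routine contained in infinitely many of them belongs to $\mathcal{C}$. To see this, take a convergent subsequence of their initial beliefs and pass to the limit in Claim \ref{cl:blocks}(ii), using continuity of $W$. This gives (\ref{eq:stay}) for almost every $\theta$ under the limit belief, and hence for all $\theta\in\Theta_Q(m)$ by weak identification.

By Claim \ref{cl:blocks}(i) and the strong law for martingales, the upper limit of the averages of the $d_j$ is almost surely at most $C/\sqrt\ell$. For large $\ell$, it follows that $\mathcal{C}$ is nonempty and that $m$ is within $C/\sqrt\ell$ of $\co\{m_c:c\in\mathcal{C}\}$. Let $\ell\to\infty$.
\end{proof}

\medskip\noindent\textbf{Proof of Lemma \ref{lem:exist}.} If two best fits given $m$ disagreed on a pair in $\supp m$, their midpoint would fit strictly better, by (\ref{eq:J}). So $m$ is weakly identified. An equilibrium clearly satisfies $m\in\co F(m)$. Conversely, let $m$ be a combination, with positive weights, of distributions $m_c$, where each $c$ is optimal for some $\theta_c$ tested at $m$. These routines lie in $\supp m$, so each has the same average payoff under all the $\theta_c$. Their average payoffs are therefore equal, and all of them are optimal for any one $\theta_c$. Existence follows from Kakutani's theorem. $\square$

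\medskip\noindent\textbf{Proof of Theorem \ref{thm:fixed}.} Claim \ref{cl:steady} gives $m\in\M$. Let $\mu^s$ minimize $W(s,\cdot)$ over $\Delta(\Theta_Q(m))$, and let $U(s)$ be the minimum. Updating preserves $\Delta(\Theta_Q(m))$, so (\ref{eq:bellman}) implies
\[
U(s)\geq\max_x\sum_{s'}\bar Q_{\mu^s}(s'\mid s,x)\{\pi(s,x,s')+\delta U(s')\}.
\]
Hence $U\geq V$, where $V$ is the value function of the MDP in the statement. For $c\in\mathcal{C}$, let $V^c$ be the value of following $c$, which is the same under all $\theta\in\Theta_Q(m)$. On the states of $c$, (\ref{eq:stay}) gives
\[
V^c\leq V\leq U\leq W(\cdot,\mu^c)=V^c.
\]
So every pair in $c$ is optimal in that MDP. By Claim \ref{cl:steady}, these routines cover $\supp m$. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:patient}.} By compactness and the closed graph of the set of tested parameters, there is $\varepsilon'>0$ with the following property. If $m$ is a mixture of routines optimal for a parameter tested at some $m'$ with $\|m'-m\|\leq2\varepsilon'$, then $m$ is within $\varepsilon$ of a weakly perfect equilibrium. Choose $(\gamma_n)$ so that the history is typical with probability at least $1-\varepsilon$. Take $\eta$ from Claim \ref{cl:tested} for $\varepsilon'$, and $\bar\delta$ such that $2\rho(\delta)<\eta$ for $\delta\geq\bar\delta$.

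Consider a typical history on which $m_t$ converges to a weakly identified $m$ and the conclusion of Claim \ref{cl:steady} holds. For $c\in\mathcal{C}$, let $g(c)$ be the common value of $g_\theta(c)$ on $\Theta_Q(m)$. Multiply (\ref{eq:stay}) by $m_{c,\theta}(z)$ and sum over $z$. With Claim \ref{cl:patience}, this gives
\[
g(c)=(1-\delta)\sum_{(s,x)}m_{c,\theta}(s,x)W(s,\mu^c)\geq\int g^*_\theta\,\mu^c(d\theta)-\rho(\delta)\geq\max_{c'\in\mathcal{C}}g(c')-\rho(\delta).
\]
Thus $R(c,\mu^c)\leq\rho(\delta)$, and the numbers $g(c)$ differ by at most $\rho(\delta)$. Fixing one $c\in\mathcal{C}$, we get $R(c',\mu^c)\leq2\rho(\delta)<\eta$ for all $c'\in\mathcal{C}$.

Since $\mu^c$ is a limit point of the posteriors, there are arbitrarily large $t$ at which $R(c',\mu_t)\leq\eta$ for all $c'\in\mathcal{C}$ and $\|m_t-m\|\leq\varepsilon'$. By Claim \ref{cl:tested}, all routines in $\mathcal{C}$ are optimal for one parameter tested at some $m'$ with $\|m'-m\|\leq2\varepsilon'$. Since $m$ is a mixture of these routines, the result follows from the choice of $\varepsilon'$. $\square$

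\medskip\noindent\textbf{Proof of Theorem \ref{thm:converse}.} Let $\theta$ be tested at $m_c$, with $c$ its only optimal routine, and let $(m^k,\theta^k)\to(m_c,\theta)$ be as in the definition. Choose $r,\kappa>0$ such that $c$ beats every other routine by at least $\kappa$ under each parameter in $\mathcal{N}=\{\theta':\|Q_{\theta'}-Q_\theta\|\leq r\}$.

\emph{Step 1: Choice of $\sigma$.} For $k$ large, every likelihood maximizer for $(m^k+\lambda m_c)\otimes Q$, with any $\lambda\geq0$, has a transition function within $r/4$ of $Q_\theta$. Indeed, take any sequence $\lambda_k$ and maximizers $\theta'^k\to\theta'$. Both $\theta$ and $\theta'$ belong to $\Theta_Q(m_c)$, so they agree on $c$. Off $c$, the data sets $m^k\otimes Q$ and $(m^k+\lambda_km_c)\otimes Q$ coincide. Claim \ref{cl:stable} gives $Q_{\theta'}=Q_\theta$. Fix such a $k$, put $w=m^k$, and let $\sigma$ be its strategy.

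\emph{Step 2: Beliefs.} Let $T=\Lambda^{1/2}$, and consider the process in which the agent follows $c$ forever after the initial phase. By the law of large numbers, with probability tending to one as $\delta\to1$, the transition counts $\tau$ periods after that phase equal $(Tw+\tau m_c)\otimes Q$ up to relative errors that vanish uniformly in $\tau\geq0$. By Claim \ref{cl:stable}, applied along any sequence of discount factors and dates, and by Step 1, the maximum likelihood transition function is then within $r/2$ of $Q_\theta$ at all these dates once $\delta$ is close to one. Claim \ref{cl:concave}(ii) implies that the posterior probability of $\Theta\setminus\mathcal{N}$ is at most $Ce^{-T/C}$ at all these dates.

\emph{Step 3: Incentives.} Fix $\theta'\in\mathcal{N}$, let $V$ be the discounted value function for $Q_{\theta'}$, and define the loss of $z=(s,x)$ as
\[
V(s)-\sum_{s'}Q_{\theta'}(s'\mid z)\{\pi(z,s')+\delta V(s')\}\geq0.
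\]
By Claim \ref{cl:patience} for the belief degenerate at $\theta'$, the mean loss under $m_{c',\theta'}$ is at least $\kappa-\rho(\delta)\geq\kappa/2$ for every routine $c'\neq c$, when $\delta$ is close to one. An optimal pure strategy has a routine without losses, which must be $c$. If we change this strategy at one state of $c$, the new strategy has a routine other than $c$, and only the new pair can have a positive loss. So following $c$ is optimal, and any other action in a state of $c$ loses at least $\kappa/2$.

Measure plans against the payoff under full information. At the beliefs in Step 2, following $c$ forever has expected loss at most $2\Lambda Ce^{-T/C}$, which tends to zero. Any plan that starts with another action has expected loss at least $(1-Ce^{-T/C})\kappa/2$. Thus, on the event in Step 2, the action prescribed by $c$ is uniquely optimal at every date, and an optimizing agent does follow $c$ forever. $\square$

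\medskip\noindent\textbf{Proof of Theorem \ref{thm:path}.} Choose $(\gamma_n)$ so that the history is typical with probability at least $1-\varepsilon/2$, and take $\eta$ and $t_0$ from Claim \ref{cl:tested} for $\varepsilon/2$. Fix $\ell$ so that the bound in Claim \ref{cl:blocks}(i) is at most $\varepsilon/4$. By Azuma's inequality and a union bound, there is $j_0$, independent of $\delta$ and the policy, such that with probability at least $1-\varepsilon/2$ the average of $d_1,\dots,d_j$ is at most $\varepsilon/2$ for all $j\geq j_0$. Fix a history with both properties.

Call a block \emph{late} if every pair used in it was used at least $\Lambda^{5/2}$ times before the block began. At most $|\Z|(\Lambda^{5/2}+1)$ blocks are not late. For $\delta$ close to one, typicality implies that every feasible transition out of a pair used in a late block has already occurred at least $\underline q\Lambda^{5/2}/2$ times. Integrating the bound in Claim \ref{cl:concave}(ii) over $r$ shows that Claim \ref{cl:blocks}(ii) applies to late blocks with $\bar u=C\Lambda^{-5/4}$.

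Let $c$ be contained in a late block that starts with belief $\mu$. For each $\theta$, stationarity and Claim \ref{cl:patience} give
\begin{align*}
&\sum_{z=(s,x)}m_{c,\theta}(z)\Bigl[W(s,\mu)-\sum_{s'}Q_\theta(s'\mid z)\{\pi(z,s')+\delta W(s',\mu)\}\Bigr]\\
&\qquad=(1-\delta)\sum_{z=(s,x)}m_{c,\theta}(z)W(s,\mu)-g_\theta(c)\ \geq\ \int g^*_{\theta'}\,\mu(d\theta')-\rho(\delta)-g_\theta(c).
\end{align*}
Integrating with respect to $\mu$ and using Claim \ref{cl:blocks}(ii),
\[
R(c,\mu)\leq\rho(\delta)+C\ell\Lambda^{-1/4}.
\]
For $\delta$ close to one, the right side is at most $\eta$, late blocks start after $t_0$, and $m_t$ moves by at most $\varepsilon/2$ within a late block. By Claim \ref{cl:tested}, $m_c\in F^\varepsilon(m_t)$ for every date $t$ in the block.

In each late block that contains a routine, let $b_t$ be a mixture of such routines at distance $d_j$ from $f_j$. At every other date, let $b_t$ be any element of $F^\varepsilon(m_t)$, or of $\M$ if that set is empty. For $t\geq\Lambda^3$,
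\[
\Bigl\|m_t-\frac1t\sum_{\tau<t}b_\tau\Bigr\|\leq\frac\varepsilon2+\frac{2\ell\bigl(|\Z|(\Lambda^{5/2}+1)+1\bigr)}{t}\leq\varepsilon
\]
when $\delta$ is close to one. In particular, $m_t$ is within $\varepsilon$ of $\M$ at these dates, so $F^\varepsilon(m_t)$ is nonempty and contains $b_t$. $\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:attractor}.} Take $\varepsilon_k\to0$, discount factors $\delta_k$, and histories that satisfy the conclusion of Theorem \ref{thm:path} for $\varepsilon_k$. Take dates $t_k$ with $t_k(1-\delta_k)^3\to\infty$, and suppose that the frequency in the $k$th history at $t_k$ converges to $m$. It suffices to show that $m\in\mathcal{A}$.

Let $y_k(a)$ be the average of the $b_\tau$ over $\tau<\lceil t_ke^a\rceil$. These functions are uniformly Lipschitz up to errors that vanish on compact sets. A subsequence therefore converges locally uniformly to a Lipschitz function $y:\mathbb{R}\to\M$, with $y(0)=m$. The actual frequencies at the same dates have the same limit. Since $F$ has a closed graph and takes values in a finite set, $F(m')\subseteq F(y(a))$ for all $m'$ near $y(a)$. So, for $a'>a$ close to $a$,
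\[
e^{a'}y(a')-e^ay(a)\in(e^{a'}-e^a)\co F(y(a)).
\]
Letting $a'\to a$ gives (\ref{eq:di}) wherever $y$ is differentiable. $\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:robust}.} Let $Q^k\to Q_{\theta^*}$, let $m^k$ have full support, and let $\theta^k\in\Theta_{Q^k}(m^k)$. The parameter $\theta^*$ maximizes the likelihood of $m^k\otimes Q_{\theta^*}$. By Claim \ref{cl:stable}, $Q_{\theta^k}\to Q_{\theta^*}$. By compactness of $\Theta$, it follows that all tested transition functions are uniformly close to $Q$ when $r$ is small. We can therefore choose $r$ so that every routine that is optimal for a tested parameter has true average payoff at least $g^*_Q-\varepsilon/2$. Apply Theorem \ref{thm:path} with $\varepsilon/2$. The result follows because the realized average payoff differs from $\sum m_t(z)Q(s'\mid z)\pi(z,s')$ by a term that vanishes almost surely. $\square$

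\medskip\noindent\textbf{Proof of Proposition \ref{prop:monopoly}.} The monopolist believes that she faces a bandit with independent arms. An action is then optimal if and only if it has the highest Gittins index (Gittins, 1979; Berry and Fristedt, 1985, Chapter 6). Let $\nu$ be her belief about $\theta_x$, with mean $\bar\nu$ and updates $\nu^+$ after a sale and $\nu^-$ otherwise. The index of $x$ is the zero of the decreasing function $U(\nu,\cdot)$ defined by
\[
U(\nu,\lambda)=x\bar\nu-\lambda+\delta\bigl[\bar\nu\max\{U(\nu^+,\lambda),0\}+(1-\bar\nu)\max\{U(\nu^-,\lambda),0\}\bigr].
\]
By value iteration, both $U$ and the bracket are nondecreasing in $\nu$ in the likelihood ratio order. A sale moves $\nu$ up in this order and strictly raises its mean, so it strictly raises the index. This is the classical stay-on-a-winner rule: the price changes only in state $0$.

Consequently, whenever price $x$ is used again, the current state equals the last outcome observed at $x$. The successive outcomes at $x$ thus form a Markov chain with success probabilities $q_{sx}$. If $x$ is used infinitely often, the belief about $\theta_x$ concentrates on $p_x$ and the index converges to $xp_x$. As $Lp_L\neq Hp_H$, only one price is used infinitely often.

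Let $x^*$ be the better constant price and $x'$ the other. If $x^*$ is abandoned after $n$ uses, its index at that point is at most $x'p_{x'}$. The index is at least $x^*\bar\nu$. Given $\varepsilon>0$, there is $n_1$, independent of $\delta$, such that with probability at least $1-\varepsilon$ we have $x^*\bar\nu>x'p_{x'}$ after every $n\geq n_1$ uses. For $n<n_1$ there are finitely many possible beliefs, each with full support. For each of them the index tends to $x^*(1-\gamma)>x'p_{x'}$ as $\delta\to1$, as one sees by sampling for a long time and continuing only if sales are frequent. So for $\delta$ close to one, $x^*$ is abandoned with probability at most $\varepsilon$. $\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:occam}.} Measure each plan by its expected discounted loss relative to full information. Any plan that starts with $b$ loses at least $1/4$ under $\theta_0$.

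Consider instead the following plan, in rounds $k=1,2,\dots$. In round $k$, play $a$ for $k^2$ periods. If the success frequency in those periods exceeds $\frac12+k^{-1/2}$, play $b$ until its failures in this round outnumber its successes. Then begin the next round.

Under $\theta_0$, round $k$ switches to $b$ with probability at most $e^{-2k}$, by Hoeffding's inequality. A run of $b$ has expected length $2$ and loses $1/4$ per period. The total loss is at most $\frac12\sum_ke^{-2k}<\frac18$.

Under $(\frac12+y,\frac34)$ with $y>0$, action $b$ is optimal. Every round $k\geq4/y^2$ switches to $b$ with probability at least $1/2$, and the run then lasts forever with probability $2/3$. The expected number of periods spent on $a$, and hence the loss, is at most $Cy^{-6}$. This bound is integrable under the prior.

Suppose that only $a$ has been played, with at least as many failures as successes. Then no point of the segment has a higher likelihood than $\theta_0$. The posterior expected loss of the plan, divided by the posterior probability of $\theta_0$, is therefore at most $\frac18+C\lambda/(1-\lambda)$. For small $\lambda$ this is less than $1/4$, so $b$ is not optimal, whatever $\delta$ is. Since $\alpha^*<1/2$, there is a positive probability that the successes of $a$ never outnumber its failures. On this event the agent always plays $a$. $\square$

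\end{document}
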